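\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\BB}{\mathbb B_+^K}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ex}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\calE}{\mathcal E}
\newcommand{\calU}{\mathcal U}
\newcommand{\calX}{\mathcal X}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\hpi}{\widehat{\boldsymbol\pi}}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\hu}{\widehat{\boldsymbol u}}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bfA}{\mathbf A}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\hSigma}{\widehat{\boldsymbol\Sigma}_n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}

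\title{Kullback-Leibler Aggregation by Maximum Likelihood:\\
A Proof from Hoeffding's Inequality Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dalalyan and Sebbar proved that the maximum likelihood estimator over the convex hull of $K$
bounded densities satisfies sharp sparsity oracle inequalities for the Kullback-Leibler loss. Their
proof controls the gradient of an empirical process uniformly over the simplex, using
symmetrization, contraction and the bounded difference inequality. We give a short proof that needs
no such control. Around the best mixture, we replace the logarithmic loss by a quadratic minorant.
This loses a constant factor in the excess risk, and a triangle inequality moves that factor into
the remainder term. The only probabilistic step is Hoeffding's inequality for $K(K+3)/2$ fixed
functions. The bounds in deviation and in expectation all follow from one deterministic inequality,
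under the original assumptions and with smaller constants.
\end{abstract}

\section{Introduction}

Let $\bX_1,\ldots,\bX_n\in\calX$ be independent observations with a common density $f^*$ relative
to a measure $\nu$. We are given densities $f_1,\ldots,f_K$ such that
\begin{equation}\label{bounded}
0<m\le f_j(x)\le M<\infty\qquad\text{for all } x\in\calX,\ j\in[K],
\end{equation}
and we write $V=M/m$. Nothing is assumed about $f^*$. For $\bpi$ in the probability simplex
$\BB\subset\RR^K$, let $f_{\bpi}=\sum_j\pi_jf_j$. The maximum likelihood estimator (MLE) is any
measurable choice of
\[
\hpi\in\operatorname*{arg\,max}_{\bpi\in\BB}\ \sum_{i=1}^n\log f_{\bpi}(\bX_i),
\]
and its loss is $\KL(f^*\|f_{\hpi})=\int f^*\log(f^*/f_{\hpi})\,d\nu$.

The main theorem of \citet{DS} says that the MLE, although it has no penalty, adapts to sparsity.
Under a compatibility condition, its loss exceeds that of any mixture of $D$ components by at most
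a multiple of $(D\log K)/n$. The inequality is sharp, meaning that the loss of the competing mixture
appears with coefficient one. This note contributes the following.
\begin{enumerate}
\item[(a)] We prove that theorem with Hoeffding's inequality and a finite union bound as the only
probabilistic tools. The supremum of the empirical process, on which the original proof rests,
never enters.
\item[(b)] The same argument gives the two companion theorems of \citet{DS}, for the population
Gram matrix and in expectation.
\item[(c)] All the constants decrease, and the factors $V^3$ and $V^6$ become $V^2$ and $V^4$.
\end{enumerate}

\subsection{Related work}

Non-asymptotic Kullback-Leibler bounds for likelihood methods in mixture models go back to
\citet{Li99} and \citet{RPM}. The latter obtained the rate $((\log K)/n)^{1/2}$ for bounded
densities. Recently, \citet{CLMQZ} found the optimal well-specified rates without condition
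\eqref{bounded}, using other estimators. Our subject is the following result. The matrix $\hSigma$
and the constants $\kappa$ and $\bar\kappa$ are defined in Section~\ref{ssec:notation}, and results
of \citet{DS} are numbered as in their arXiv version.

\begin{theorem}[Theorem 2.1 in \citealp{DS}]\label{th:DS}
Assume \eqref{bounded}, let $K\ge4$ and take $\bfA=\hSigma$. Set $c_1=32V^3$, $c_2=288M^2V^6$ and
$c_3=128M^2V^6$. For each $\delta\in(0,1/2)$, with probability at least $1-\delta$,
\begin{align}
\KL(f^*\|f_{\hpi})&\le\inf_{\substack{J\subset[K]\\ \bpi\in\BB}}
\bigg\{\KL(f^*\|f_{\bpi})+c_1\Big(\frac{\log(K/\delta)}{n}\Big)^{1/2}\|\bpi_{J^c}\|_1
+\frac{c_2|J|\log(K/\delta)}{n\,\kappa_{\bfA}(J,3)}\bigg\},\label{dev1}\\
\KL(f^*\|f_{\hpi})&\le\inf_{J\subset[K]}\ \inf_{\substack{\bpi\in\BB\\ \bpi_{J^c}=0}}
\bigg\{\KL(f^*\|f_{\bpi})+\frac{c_3|J|\log(K/\delta)}{n\,\bar\kappa_{\bfA}(J,1)}\bigg\}.
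\label{dev2}
\end{align}
\end{theorem}

The original proof, which is the only one we know of, combines strong convexity at $\hpi$ with a
bound on
\begin{equation}\label{zeta}
\sup_{\bpi\in\BB}\ \max_{j\in[K]}\
\bigg|\frac1n\sum_{i=1}^n\frac{f_j(\bX_i)}{f_{\bpi}(\bX_i)}
-\Ex\,\frac{f_j(\bX_1)}{f_{\bpi}(\bX_1)}\bigg|.
\end{equation}
This is a supremum over a continuum of functions that are nonlinear in $\bpi$. It is handled by the
bounded difference inequality, symmetrization, the Ledoux-Talagrand contraction principle and a
sub-Gaussian maximal inequality. The companion theorems also use Hoeffding's inequality for the Gram
matrix and the Efron-Stein inequality. Symmetrization and contraction are the usual route for
non-quadratic losses \citep{vdG08}. For analytic regression models, \citet{Chi} uses instead a power
series, whose terms of all degrees have to be controlled.

Several ingredients of our proof are known. Bounds on the \emph{parameter} error that involve the
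empirical gradient only at the population minimizer appear in \citet{NRWY}. They are given on the
simplex by \citet{LRS}, and for well-specified discrete mixtures by \citet{BBSW}. The analysis of
\citet{LRS} is the closest to ours, but its fast rates require the minimizer itself to be sparse,
and it returns to the supremum of an empirical process to bound the excess risk. Two-sided quadratic
comparisons around the minimizer are central to \citet{Bach} and \citet{OB}. Using the sign of the
first-order term over a convex class is classical \citep{LBW,Li99}. We pass between the two Gram
matrices as \citet{DS} do. Our last step, Lemma~\ref{lem:cone}, is the standard compatibility
argument, which they also use and partly take from \citet{BDGP}.

What is new, to our knowledge, is the reduction in Steps 3 and 4 of Section~\ref{ssec:proof}. It
obtains a sharp inequality against \emph{every} mixture from a quadratic minorant at \emph{one}
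mixture, which need not be sparse or equal to $f^*$.

\subsection{Additional notation}\label{ssec:notation}

We write $Ph=\int hf^*d\nu$ and $P_nh=\frac1n\sum_ih(\bX_i)$. For $\bu\in\RR^K$, let
$f_{\bu}=\sum_ju_jf_j$, and let $\bu_J$ be $\bu$ with its coordinates outside $J$ set to zero.
The set of differences of two points of $\BB$ is denoted by $\calU$. Every $\bu\in\calU$ satisfies
$\sum_ju_j=0$ and $\|\bu\|_1\le2$.

Given a centering function $f_0\in L^2(P)$, the Gram matrices $\bSigma$ and $\hSigma$ have entries
$P[(f_j-f_0)(f_k-f_0)]$ and $P_n[(f_j-f_0)(f_k-f_0)]$. Whatever the choice of $f_0$,
\begin{equation}\label{gram}
\|\bSigma^{1/2}\bu\|_2^2=Pf_{\bu}^2,\qquad \|\hSigma^{1/2}\bu\|_2^2=P_nf_{\bu}^2
\qquad\text{for }\bu\in\calU.
\end{equation}
For a positive semidefinite matrix $\bfA$, the compatibility constants \citep{vdGB} take the
following form in \citet{DS}:
\begin{align*}
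\kappa_{\bfA}(J,3)&=\inf\bigg\{\frac{9|J|\,\|\bfA^{1/2}\bv\|_2^2}
{(3\|\bv_J\|_1-\|\bv_{J^c}\|_1)^2}:\ \|\bv_{J^c}\|_1<3\|\bv_J\|_1\bigg\},\\
\bar\kappa_{\bfA}(J,1)&=\inf\bigg\{\frac{|J|\,\|\bfA^{1/2}\bv\|_2^2}{\|\bv_J\|_1^2}:\
\|\bv_{J^c}\|_1<\|\bv_J\|_1\bigg\}.
\end{align*}
Both equal $+\infty$ for $J=\varnothing$. A remainder term whose compatibility constant vanishes is
read as $+\infty$.

\subsection{Agenda}

Section~\ref{sec:main} states the oracle inequalities and compares them with the original ones.
Section~\ref{sec:disc} records two by-products, and Section~\ref{sec:concl} concludes. The proofs
are in Section~\ref{sec:proofs}. The only result they quote is Hoeffding's inequality, stated in
Appendix~A.

\section{Oracle inequalities in deviation and in expectation}\label{sec:main}

Set $W=V(V-1)$. The first theorem treats both Gram matrices on a single event.

\begin{theorem}\label{th:dev}
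Assume \eqref{bounded} and let $\delta\in(0,1/2)$. With probability at least $1-(1+3/K)\delta^2$,
inequalities \eqref{dev1} and \eqref{dev2} hold for both $\bfA=\hSigma$ and $\bfA=\bSigma$, with
\[
c_1=36\,W,\qquad c_2=729\,M^2W^2,\qquad c_3=324\,M^2W^2.
\]
\end{theorem}

Since $(V-2)^2\ge0$, we have $W\le V^3/4$. Hence, for every $V\ge1$,
\[
c_1\le9V^3,\qquad c_2\le46M^2V^6,\qquad c_3\le21M^2V^6.
\]
Moreover, $(1+3/K)\delta^2\le\delta$ when $K\ge3$. The case $\bfA=\hSigma$ therefore implies
Theorem~\ref{th:DS}. The case $\bfA=\bSigma$ implies Theorem~2.2 of \citet{DS}, which asserts these
inequalities for every $K$, with probability $1-2\delta$ and with the constants $32V^3+4$,
$4.5M^2(8V^3+1)^2$ and $2M^2(8V^3+1)^2$.

\begin{theorem}[Bound in expectation]\label{th:exp}
Assume \eqref{bounded}, and set $c_4=57\,W$, $c_5=1823\,M^2W^2$ and $c_6=810\,M^2W^2$. Then
\begin{align*}
\Ex[\KL(f^*\|f_{\hpi})]&\le\inf_{\substack{J\subset[K]\\ \bpi\in\BB}}
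\bigg\{\KL(f^*\|f_{\bpi})+c_4\Big(\frac{\log K}{n}\Big)^{1/2}\|\bpi_{J^c}\|_1
+\frac{c_5|J|\log K}{n\,\kappa_{\bSigma}(J,3)}\bigg\},\\
\Ex[\KL(f^*\|f_{\hpi})]&\le\inf_{J\subset[K]}\ \inf_{\substack{\bpi\in\BB\\ \bpi_{J^c}=0}}
\bigg\{\KL(f^*\|f_{\bpi})+\frac{c_6|J|\log K}{n\,\bar\kappa_{\bSigma}(J,1)}\bigg\}.
\end{align*}
\end{theorem}

Here $c_4\le15V^3$, $c_5\le114M^2V^6$ and $c_6\le51M^2V^6$. This implies Theorem~2.3 of \citet{DS},
where the constants are $20V^3+8$, $M^2(22V^3+3)^2$ and $M^2(15V^3+2)^2$.

\section{Discussion of the conditions and extensions}\label{sec:disc}

From now on, $\bpi^*$ is a fixed maximizer of the continuous function $\bpi\mapsto P\log f_{\bpi}$
on the compact set $\BB$. Thus $f_{\bpi^*}$ is a best mixture, and it is not random.

\subsection{Estimators other than the exact maximizer}

The proofs use only one property of $\hpi\in\BB$, namely $P_n\log f_{\hpi}\ge P_n\log f_{\bpi^*}$.
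Both theorems therefore hold for any estimator in $\BB$ with this property. An example is the
maximizer of the likelihood over any closed subset of $\BB$, convex or not, that contains $\bpi^*$.

\subsection{Estimating the weights}

The argument also bounds the error on the weight vector.

\begin{proposition}\label{prop:weights}
Let $J^*$ be the support of $\bpi^*$. Under the assumptions of Theorem~\ref{th:dev}, and with the
same probability,
\[
\|\hpi-\bpi^*\|_1\le\frac{16M^2(V-1)|J^*|}{\bar\kappa_{\bSigma}(J^*,1)}
\Big(\frac{\log(K/\delta)}{n}\Big)^{1/2}.
\]
\end{proposition}

The corresponding constant in Proposition~1 of \citet{DS} is $M^2(64V^3+8)$.

\section{Conclusion}\label{sec:concl}

The oracle inequalities of Dalalyan and Sebbar need the same kind of probabilistic input as those
for least squares: entrywise control of one score vector and one Gram matrix. The rest is
deterministic. We have not revisited their minimax lower bound or their extension to vanishing
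components, which are separate results. Nor do we claim that our dependence on $V$ is optimal.

\section{Proofs of the stated results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:dev}}\label{ssec:proof}

Put $g=f_{\bpi^*}$ and $\calE(\bpi)=P\log(g/f_{\bpi})\ge0$. Since $\log(g/f_{\bpi})$ is bounded,
$\KL(f^*\|f_{\bpi})=\KL(f^*\|g)+\calE(\bpi)$, even if the divergences are infinite. It is therefore
enough to bound $\calE(\hpi)-\calE(\bpi)$. For $\bu\in\calU$, define
\[
\ell_{\bu}=-\frac{f_{\bu}}{g},\qquad q_{\bu}=\frac{f_{\bu}^2}{2Mg}.
\]

\paragraph{Step 1: a quadratic minorant.}
For $x,y\in[m,M]$,
\[
\log\frac yx+\frac{x-y}{y}=\int_y^x\frac{s-y}{sy}\,ds\ \in\
\Big[\frac{(x-y)^2}{2My},\ \frac{(x-y)^2}{2my}\Big].
\]
Let $\bpi\in\BB$ and $\bu=\bpi-\bpi^*$. Taking $x=f_{\bpi}$ and $y=g$ gives, pointwise on $\calX$,
\begin{equation}\label{pointwise}
\ell_{\bu}+q_{\bu}\ \le\ \log(g/f_{\bpi})\ \le\ \ell_{\bu}+Vq_{\bu}.
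\end{equation}
For $t\in(0,1]$, the upper bound yields $0\le\calE(\bpi^*+t\bu)\le tP\ell_{\bu}+t^2VPq_{\bu}$.
Dividing by $t$ and letting $t\to0$ shows that $P\ell_{\bu}\ge0$. As $V\ge1$, integrating
\eqref{pointwise} now gives
\begin{equation}\label{sandwich}
Pq_{\bu}\ \le\ \calE(\bpi)\ \le\ V\,P(\ell_{\bu}+q_{\bu}).
\end{equation}

\paragraph{Step 2: the noise.}
Let $\xi$ be the maximum of $|(P_n-P)h|$ over the $K(K+3)/2$ nonrandom functions
\[
h_j=\frac{f_j-m}{g},\qquad h_{jk}=h_{kj}=\frac{(f_j-m)(f_k-m)}{Mg}.
\]
They take values in $[0,V-1]$. By Hoeffding's inequality and the union bound,
\begin{equation}\label{tail}
\Pb\big(\xi>(V-1)t\big)\le K(K+3)\,e^{-2nt^2},\qquad t>0.
\end{equation}
The coordinates of any $\bu\in\calU$ sum to zero, so $\ell_{\bu}=-\sum_ju_jh_j$ and
$q_{\bu}=\frac12\sum_{j,k}u_ju_kh_{jk}$. Since $\|\bu\|_1\le2$, it follows that
\begin{equation}\label{noise}
|(P_n-P)\ell_{\bu}|\le\xi\|\bu\|_1,\qquad |(P_n-P)q_{\bu}|\le\xi\|\bu\|_1
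\qquad\text{for all }\bu\in\calU.
\end{equation}

\paragraph{Step 3: comparison with the best mixture.}
Let $\hu=\hpi-\bpi^*$. By \eqref{pointwise} and the definition of the MLE,
$P_n(\ell_{\hu}+q_{\hu})\le P_n\log(g/f_{\hpi})\le0$. Hence, by \eqref{sandwich} and \eqref{noise},
\begin{equation}\label{best}
\calE(\hpi)\ \le\ V\,P(\ell_{\hu}+q_{\hu})\ \le\ 2V\xi\,\|\hu\|_1.
\end{equation}

\paragraph{Step 4: comparison with any mixture.}
Let $\bpi\in\BB$ and $\bu=\bpi-\bpi^*$. Of the two vectors $\hpi-\bpi=\hu-\bu$ and
$\bpi^*-\bpi=-\bu$, let $\bv$ be one with the larger $\ell_1$-norm. Then $\|\hu\|_1\le2\|\bv\|_1$,
and \eqref{best} gives
\begin{equation}\label{up}
2\,\calE(\hpi)\le8V\xi\,\|\bv\|_1.
\end{equation}
For either choice of $\bv$ we have $q_{\bv}\le2q_{\hu}+2q_{\bu}$. So, for both $\bfA=\bSigma$ and
$\bfA=\hSigma$,
\begin{equation}\label{low}
\calE(\hpi)+\calE(\bpi)\ \ge\ \frac12Pq_{\bv}\ \ge\
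\frac{\|\bfA^{1/2}\bv\|_2^2}{4M^2}-\frac{\xi}{2}\|\bv\|_1.
\end{equation}
The first inequality comes from \eqref{sandwich}. The second comes from
$q_{\bv}\ge f_{\bv}^2/(2M^2)$ and \eqref{gram}, together with \eqref{noise} when $\bfA=\hSigma$.
Subtracting \eqref{low} from \eqref{up}, we obtain
\begin{equation}\label{key}
\calE(\hpi)-\calE(\bpi)\ \le\ 9V\xi\,\|\bv\|_1-\frac{\|\bfA^{1/2}\bv\|_2^2}{4M^2}.
\end{equation}

\paragraph{Step 5: compatibility.}
As $\bpi+\bv\in\BB$, Lemma~\ref{lem:cone} below bounds $\|\bv\|_1$ in terms of
$z=\|\bfA^{1/2}\bv\|_2$. Insert its two bounds in \eqref{key} and use $bz-z^2/(4M^2)\le M^2b^2$.
This gives
\begin{align}
\calE(\hpi)-\calE(\bpi)&\le36V\xi\,\|\bpi_{J^c}\|_1
+\frac{729M^2V^2\xi^2|J|}{\kappa_{\bfA}(J,3)},\label{det1}\\
\calE(\hpi)-\calE(\bpi)&\le\frac{324M^2V^2\xi^2|J|}{\bar\kappa_{\bfA}(J,1)}
\qquad\text{if }\bpi_{J^c}=0.\label{det2}
\end{align}
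These inequalities hold for every sample, every $\bpi$ and every $J$. By \eqref{tail}, we have
$\xi\le(V-1)(\log(K/\delta)/n)^{1/2}$ outside an event of probability at most
$K(K+3)(\delta/K)^2=(1+3/K)\delta^2$. The theorem follows.\qed

\subsection{Proof of Theorem~\ref{th:exp}}

For $K=1$ there is only one mixture and nothing to prove. For $K\ge2$ we have $eK(K+3)\le K^5$, so
\eqref{tail} gives
\[
\Ex[V^2\xi^2]\le W^2\int_0^\infty\min\{1,K(K+3)e^{-2ns}\}\,ds
=W^2\,\frac{\log(eK(K+3))}{2n}\le\frac{5W^2\log K}{2n}.
\]
Take expectations in \eqref{det1} and \eqref{det2} with $\bfA=\bSigma$, and use
$\Ex[\xi]\le(\Ex[\xi^2])^{1/2}$.\qed

\subsection{Proof of Proposition~\ref{prop:weights}}

Since $P\ell_{\hu}\ge0$, inequality \eqref{best} gives
$\|\bSigma^{1/2}\hu\|_2^2\le2M^2Pq_{\hu}\le4M^2\xi\|\hu\|_1$. Lemma~\ref{lem:cone}(ii), applied with
$\bpi=\bpi^*$, then yields $\|\hu\|_1\le16M^2\xi|J^*|/\bar\kappa_{\bSigma}(J^*,1)$. It remains to
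bound $\xi$ as in Step~5.\qed

\subsection{An auxiliary result}

\begin{lemma}\label{lem:cone}
Let $\bfA$ be positive semidefinite, let $J\subset[K]$, and let $\bpi$ and $\bpi+\bv$ belong to
$\BB$. Put $z=\|\bfA^{1/2}\bv\|_2$.
\begin{enumerate}
\item[\rm(i)] If $\kappa_{\bfA}(J,3)>0$, then
$\|\bv\|_1\le4\|\bpi_{J^c}\|_1+3z\,(|J|/\kappa_{\bfA}(J,3))^{1/2}$.
\item[\rm(ii)] If $\bar\kappa_{\bfA}(J,1)>0$ and $\bpi_{J^c}=0$, then
$\|\bv\|_1\le2z\,(|J|/\bar\kappa_{\bfA}(J,1))^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coordinates of $\bv$ sum to zero and satisfy $-v_j\le\pi_j$. Therefore
\begin{equation}\label{cone}
\|\bv\|_1=2\sum_j(-v_j)_+\le2\|\bv_J\|_1+2\|\bpi_{J^c}\|_1.
\end{equation}
Doubling \eqref{cone} and subtracting $\|\bv\|_1$ gives
$\|\bv\|_1\le4\|\bpi_{J^c}\|_1+(3\|\bv_J\|_1-\|\bv_{J^c}\|_1)$. If the term in parentheses is
positive, it is at most $3z(|J|/\kappa_{\bfA}(J,3))^{1/2}$ by the definition of $\kappa_{\bfA}$.
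This proves (i).

For (ii), we may assume $\bv\ne0$. Now \eqref{cone} reads $\|\bv\|_1\le2\|\bv_J\|_1$, so
$\bv_J\neq0$ and $\|\bv_{J^c}\|_1\le\|\bv_J\|_1$. For $0<t<1$, the vector $\bv_J+t\bv_{J^c}$ is thus
admissible in the definition of $\bar\kappa_{\bfA}(J,1)$. Letting $t\to1$ gives
$\|\bv_J\|_1\le z(|J|/\bar\kappa_{\bfA}(J,1))^{1/2}$, which proves (ii).
\end{proof}

\section*{Appendix A: Hoeffding's inequality}

We use Theorem~2 of \citet{Hoeffding} in the following form. If $Y_1,\ldots,Y_n$ are independent
random variables with values in $[0,b]$, then for every $t>0$,
\[
\Pb\bigg(\Big|\frac1n\sum_{i=1}^n(Y_i-\Ex[Y_i])\Big|>bt\bigg)\le2e^{-2nt^2}.
\]

\end{document}
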